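# BRANCHED META-ROLLOUTS UNDER ARBITRARY TASK-SWITCHING RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based meta-reinforcement learning (meta-RL) often optimizes a policy on short model rollouts branched from real histories. The guarantee that motivated this practice does not say how close the resulting policy is to optimal, or how long the rollouts must be. We answer both questions for an agent that faces $M$ hidden tasks, switched by an arbitrary exogenous Markov chain, and that can steer the rest of the hidden state. We prove that rollouts of length $\tilde O(\epsilon^{-(3M-1)})$ suffice for $\epsilon$-optimal behaviour. The bound does not depend on the switching rates, and it needs no mixing, task separation or filter stability. We also prove that the exponent $3M-1$ is exact. Consequently, when the meta-model has one-step error $\epsilon_m$, the best worst-case rollout length is $\tilde\Theta(\epsilon_m^{-1+1/(3M)})$, and the long-run loss per step is then $\tilde\Theta(\epsilon_m^{1/(3M)})$. Full rollouts can lose a constant for every $\epsilon_m>0$.

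## 1 INTRODUCTION

A meta-RL agent is not told which task it faces, and it must adapt on the basis of what it has observed. In online adaptation, the task can also change during an episode, as when a robot damages a leg or reaches new terrain (Nagabandi et al., 2019). Model-based methods learn a history-dependent predictor, called a **meta-model**, and use it to optimize a history-dependent controller, called a **meta-policy**.

Errors of the meta-model compound along a rollout. Hiraoka et al. (2021) therefore proposed **branched meta-rollouts**, which start from a real history and follow the meta-model for only $k$ steps. Their main bound compares the true return of a meta-policy with its own branched return. It contains a policy-shift term that is quadratic in the effective horizon, and it favours $k=1$.

Short rollouts have a cost that this bound does not show. Adaptation requires experiments, and an experiment may pay off only after the rollout ends. If the tasks switch slowly, the payoff can be arbitrarily far away. If they switch quickly, the agent may never identify them. One environment can do both, on many time scales. *It is therefore unclear whether any rollout length is sufficient for all task-switching processes.* We show that such a length exists, and we determine its exact exponent.

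Sections 2 and 3 cover earlier work and notation. Section 4 defines the **adaptation cost**, which is the reward lost in $k$ steps by starting without knowledge or preparation. Section 5 bounds this cost and derives a performance guarantee. Section 6 gives matching lower bounds. All proofs are in the appendix.

Our contributions are as follows.

1. The adaptation cost per step is $\tilde O(k^{-1/(3M-1)})$, uniformly over all Markov chains on $M$ tasks. At fixed accuracy, a length polynomial in $M$ also suffices (Theorem 1).
2. Planning on branched meta-rollouts is near-optimal among all meta-policies, with a per-step loss that does not grow with the horizon (Theorem 2).
3. The exponent $3M-1$ cannot be improved. In particular, no length is polynomial in the number of tasks and the accuracy together (Theorem 3).
4. The worst-case loss is determined, up to a logarithmic factor, for every rollout length and every model error (Theorem 4).

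## 2 RELATED WORK

**Rollout length in model-based RL:** Janner et al. (2019) analysed branched rollouts in Markov decision processes (MDPs). Hiraoka et al. (2021) refined that analysis and carried it to partially observable MDPs (POMDPs). Jiang et al. (2015) showed that an inaccurate model favours a short planning horizon. Bhamidipaty et al. (2026) bounded the horizon below which a model cannot be substantially exploited. The missing ingredient in our setting is a bound on what a short horizon gives up.

**Long-run control in POMDPs:** Finite-memory policies are near-optimal in every finite POMDP (Chatterjee et al., 2022), but the long-run value cannot be approximated algorithmically in general (Madani et al., 2003). Quantitative bounds are known under a Doeblin condition (Chatterjee et al., 2026) and for revealing POMDPs (Asadi et al., 2026). They depend on the Doeblin constants or on the smallest transition probability, so they deteriorate as task switches become rare. Even-Dar et al. (2005) treat connected POMDPs, with rates that depend on the horizon time of an optimal policy.

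**Hidden, changing tasks:** Our setting extends the hidden-mode MDPs of Choi et al. (2000) by allowing further hidden factors. Nonstationary regret bounds (e.g., Wei & Luo, 2021) require the number or total size of the changes to be sublinear in time. Sharan et al. (2018) showed that a short window suffices to *predict* any hidden Markov model, whatever its mixing time. Theorems 1 and 3 answer a corresponding question for control.

The closest work in technique is that of Feige et al. (2014). They compete with finite-state reference policies under adversarial rewards, and show that the optimal average regret decays only as an inverse power of the logarithm of time. We borrow their ideas of guessing the state of a reference policy and trying reward targets in decreasing order.

## 3 PRELIMINARIES

**Environments:** All sets are finite. The hidden state is a pair $(\tau,x)\in\mathcal T\times\mathcal X$. Here, $\tau$ is one of $M$ tasks and $x$ collects the other hidden factors. At time $t$, a possibly randomized meta-policy chooses $a_t$ from the history $h_t=(a_0,o_1,\dots,a_{t-1},o_t)$. It then observes $o_{t+1}$. The reward $r_t=r(o_{t+1})\in[0,1]$ is part of the observation.

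Given a discount $\gamma<1$ and an initial state distribution, let
$$J(\pi)=\mathbb E\sum_{t\ge0}\gamma^tr_t,\qquad J^*=\sup_\pi J(\pi).$$

**Meta-models:** Let $p(o\mid h,a)$ be the true law of the next observation. A meta-model $p_\theta(o\mid h,a)$ is any kernel defined on all histories. It need not have any hidden-state structure.

**Definition 1.** *The meta-model error is*
$$\epsilon_m=\sup_{\pi,t}\ \mathbb E_{\pi,p}\big[D_{TV}\big(p(\cdot\mid h_t,a_t),\,p_\theta(\cdot\mid h_t,a_t)\big)\big].$$

This is an average one-step error on real histories. Because we compare with the best meta-policy, the supremum ranges over all meta-policies.

## 4 FORMULATING ADAPTATION TO SWITCHING TASKS

**Assumption 1 (exogenous tasks).** *There are kernels $P$ and $Q$ such that*
$$\tau_{t+1}\sim P(\tau_t,\cdot),\qquad (x_{t+1},o_{t+1})\sim Q(\cdot\mid x_t,a_t,\tau_t,\tau_{t+1}).$$

The matrix $P$ is arbitrary. It may be the identity, periodic or reducible, and its entries may have any magnitudes.

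**Assumption 2 (steering).** *There are an integer $D\ge1$ and $\kappa\in(0,1]$ with the following property. For each $x\in\mathcal X$, some $D$-step meta-policy ends at $x_D=x$ with probability at least $\kappa$. This holds from every initial state, conditionally on every task path that is possible under $P$.*

Assumption 2 is a diameter condition on the factors that the agent influences. The agent need not know whether the steering succeeded. Some such condition is necessary, since no fixed lookahead can avoid irreversible mistakes with arbitrarily delayed consequences. Both assumptions are in force from now on.

Let $V_k^\pi(\tau,x)$ be the expected sum of the first $k$ rewards when $\pi$ starts in $(\tau,x)$ with an empty history.

**Definition 2.** *The prepared value and the adaptation cost are*
$$W_k(\tau)=\max_{x,\pi}V_k^\pi(\tau,x),\qquad G_k=\min_\pi\max_{\tau,x}\big[W_k(\tau)-V_k^\pi(\tau,x)\big].$$

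The prepared agent is told the initial task and may choose the other initial factors. It therefore has every advantage that earlier experience could provide.

We study the following idealized use of branched meta-rollouts.

---
**Algorithm 1** Planning on branched meta-rollouts (the meta-policy $\pi_k$)

For $t=0,k,2k,\dots$:

1. Branch $p_\theta$ from the real history $h_t$.
2. Find a $k$-step meta-policy that maximizes the expected sum of the $k$ rewards on this branch.
3. Execute it for $k$ steps in the real environment.
---

## 5 PERFORMANCE GUARANTEES UNDER SWITCHING TASKS

### 5.1 FULL META-MODEL ROLLOUTS

Full rollouts admit no guarantee that is uniform in the horizon.

**Proposition 1.** *For every $\eta\in(0,1]$, there are an environment and a meta-model with $\epsilon_m\le\eta$ such that the following holds for all $\gamma$ close to $1$. Every meta-policy $\pi$ that maximizes the discounted return under $p_\theta$ has $(1-\gamma)(J^*-J(\pi))=1/2$.*

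### 5.2 BRANCHED META-ROLLOUTS

Our main upper bound does not depend on $P$ or on the numbers of actions and observations.

**Theorem 1.** *Let $1/\epsilon\ge2$ be an integer. Then $G_k\le8\epsilon k$ if either*

$$\text{(a)}\quad k\ge(D+1)\left(\frac{144M^3}{\kappa}\ln\frac{2M}{\epsilon^2}\right)^{M}\epsilon^{-(3M-1)},$$

*or*

$$\text{(b)}\quad k\ge\frac D\epsilon\left(\frac{2M^2}{\kappa\epsilon^6}\right)^{1/\epsilon^5}.$$

*In particular, $G_k/k\le C\sqrt{\ln(k+1)}\;k^{-1/(3M-1)}$, where $C$ depends only on $M$, $D$ and $\kappa$.*

The exponent can be read as $2+3(M-1)$. Adapting within a group of tasks that mixes in time $\ell$ takes about $\ell/\epsilon^2$ steps. A slower switch can be ignored during those steps only if its time scale exceeds $\ell/\epsilon^3$. Otherwise the group must be enlarged, and this can happen $M-1$ times.

**Theorem 2.** *For every meta-model, initial distribution, discount and rollout length,*
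$$J(\pi_k)\ \ge\ J^*-\frac{G_k/k+(k+1)\epsilon_m}{1-\gamma}-k.$$

Thus, if $k$ satisfies (a) or (b), the long-run loss per step is at most $8\epsilon+(k+1)\epsilon_m$. There is no term of order $(1-\gamma)^{-2}$.

## 6 TIGHTNESS AND THE OPTIMAL ROLLOUT LENGTH

The next result limits every meta-policy, including one that knows the environment exactly.

**Theorem 3.** *For each $M\ge2$ there is $c_M>0$ such that the following holds for all sufficiently large $k$. Some environment with $M$ tasks, two actions, $D=1$ and $\kappa=1/(2M^2)$ has*
$$G_k/k\ \ge\ c_M\,k^{-1/(3M-1)}/\ln k.$$
*With $2M^2$ tasks, the same bound holds in an environment where $x_t$ is observed.*

Since $M$ is arbitrary, no threshold polynomial in $(M,D,1/\kappa,1/\epsilon)$ can replace those in Theorem 1. This remains true when the task is the only hidden variable.

Let $\mathcal L(k,\eta)$ be the supremum of
$$\limsup_{\gamma\to1}\,(1-\gamma)\big(J^*-J(\pi_k)\big)$$
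over all environments with parameters $(M,D,\kappa)$ and all meta-models with $\epsilon_m\le\eta$.

**Theorem 4.** *Fix $M\ge2$, $D\ge1$ and $\kappa\le1/(2M^2)$. There are $c,C>0$ such that, for all $k\ge1$ and $\eta\in[0,1]$,*
$$c\left(\frac{k^{-1/(3M-1)}}{\ln(k+1)}+\min\{1,k\eta\}\right)\le\mathcal L(k,\eta)\le C\left(\sqrt{\ln(k+1)}\;k^{-1/(3M-1)}+\min\{1,k\eta\}\right).$$
*Hence, as $\eta\to0$ and up to powers of $\ln(1/\eta)$, the best rollout length is $\eta^{-1+1/(3M)}$ and its loss is $\eta^{1/(3M)}$.*

## 7 CONCLUSION

The number of hidden tasks, without any information about their switching rates, determines the worst-case exponent of the rollout length needed for adaptation. That exponent is $3M-1$. It yields an optimal rollout length that lies strictly between one step and the full horizon.

The guarantee concerns exact planning without a bootstrapped critic. It does not bound the computation, or the samples needed to learn the meta-model. The exact exponent when $x_t$ is observed also remains open. Our results place it between $\Omega(\sqrt M)$ and $3M-1$.

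# A APPENDICES

## A.1 RELATION TO HIRAOKA ET AL. (2021)

We keep their division of the hidden state into a task and other factors, and we also allow the task to change at any step. We add Assumptions 1 and 2 and include rewards in the history. Our model error covers all meta-policies, whereas theirs covers the data-collecting or current one. In return, we obtain a comparison with the optimal meta-policy and matching lower bounds. None of their theorems is used below.

## A.2 BASIC FACTS AND PROOF OF THEOREM 2

By Assumption 1, the whole task path can be drawn first, and its law does not depend on the meta-policy. Given all states and observations up to time $t$, the continuation of a meta-policy is a meta-policy started from $(\tau_t,x_t)$. Hence every meta-policy satisfies
$$\mathbb E\sum_{u=t}^{t+n-1}r_u\le\mathbb E\,W_n(\tau_t).\tag{1}$$
This also holds when $t$ is an almost surely finite stopping time of the task chain.

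Concatenating the minimizers in Definition 2 and using (1) gives
$$G_{n+n'}\le G_n+G_{n'}.\tag{2}$$
Also, $G_n\le n$.

Next, suppose that $|\delta_t|\le1$ and that the $\delta_t$ sum to at most $k\Delta$ on each block $[ik,(i+1)k)$. Then
$$\sum_t\gamma^t\delta_t\le\frac{\Delta}{1-\gamma}+k.\tag{3}$$
Indeed, replacing $\gamma^t$ by its mean over the block changes the block's sum by at most $k(\gamma^{ik}-\gamma^{(i+1)k})$. These errors add up to $k$.

PROOF OF THEOREM 2:

Fix $t=ik$, and let $h_t$ be generated by $\pi_k$. Consider any rule that selects a $k$-step meta-policy from $h_t$. Couple its real and model continuations maximally at each step. They first disagree at step $t+j$ with probability at most $\epsilon_m$. Their expected block rewards therefore differ by at most
$$\sum_{j<k}(k-j)\epsilon_m=k(k+1)\epsilon_m/2.$$

Apply this to the planner's choice and to the minimizer defining $G_k$. The planner's choice is at least as good under the model. Its real expected block reward is thus at least
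$$\mathbb E\,W_k(\tau_t)-G_k-k(k+1)\epsilon_m.$$
By (1), any competitor earns at most $\mathbb E\,W_k(\tau_t)$ in that block. Apply (3) to the difference of the expected rewards. □

## A.3 PROOF OF THEOREM 1(a)

Put
$$q=\frac{\kappa\epsilon}{8M},\qquad N=\left\lceil\frac1q\ln\frac{2M}{\epsilon^2}\right\rceil,\qquad B=\frac{3M^2N}{\epsilon}.$$
Let $\sigma_A$ be the first time $t\ge0$ at which the task lies in $A$.

We need three lemmas. The first selects representative tasks, in the spirit of the metastable points of Bovier et al. (2002).

**Lemma 1.** *There are a nonempty set $\mathcal R\subseteq\mathcal T$ of **roots** and an integer $\ell$, with $D+1\le\ell\le(D+1)(3B/\epsilon)^{M-1}$, such that:*

1. *$\mathbb E_\tau\sigma_{\mathcal R}\le\ell-1$ for every task $\tau$.*
2. *$\Pr_\rho(\sigma_{\mathcal R\setminus\{\rho\}}\le2B\ell)\le\epsilon$ for every root $\rho$.*

*Proof.* Start with $\mathcal R=\mathcal T$ and $\ell=D+1$. If property 2 fails at $\rho$, delete $\rho$ and replace $\ell$ by $\ell'=3B\ell/\epsilon$.

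To check property 1 after this change, divide time into rounds. In each round, wait until the old root set is hit. If it is hit at $\rho$, wait up to $2B\ell$ more steps for another root. Conditionally on the past, each round reaches the new root set with probability at least $\epsilon$. The mean hitting time is therefore at most $(\ell-1+2B\ell)/\epsilon\le\ell'-1$.

Property 2 holds when one root remains, so there are at most $M-1$ deletions. □

The second lemma shows that a random wait covers the tasks seen during a much longer run.

**Lemma 2.** *Let $P'$ be a chain on $M$ tasks with $\mathbb E_\tau\sigma_\rho\le\ell$ for all $\tau$. Let $n\ge\ell$ and $\lambda=1-1/(2M\ell)$. Define*
$$K=(1-\lambda)\sum_{t\ge0}\lambda^tP'^t,\qquad d=\frac1n\sum_{t<n}P'^t(\rho,\cdot).$$
*Then $(KP'^D)(\tau,\cdot)\ge d/8$ entrywise for every $\tau$.*

*Proof.* Start the chain at $\rho$, and let $\sigma$ be its first visit to $\rho$ at a time at least $n$. Then $\mathbb E\sigma\le2n$. Define
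$$\mu(z)=\frac1{\mathbb E\sigma}\,\mathbb E\sum_{t<\sigma}\mathbf 1\{\tau_t=z\}.$$
This distribution is stationary because $\tau_0=\tau_\sigma$, and it satisfies $d\le2\mu$.

Put $\nu=K(\rho,\cdot)$ and $\Gamma(y,z)=\mathbb E_y\sum_{t<\sigma_\rho}\lambda^t\mathbf 1\{\tau_t=z\}$. The strong Markov property gives
$$K(y,z)=(1-\lambda)\Gamma(y,z)+\mathbb E_y[\lambda^{\sigma_\rho}]\,\nu(z).\tag{4}$$
By Jensen's inequality, $K(y,\cdot)\ge\lambda^\ell\nu\ge\nu/2$.

For $y\ne\rho$, let $f(y,z)$ be the total $\lambda$-discounted probability of the paths from $y$ to $z$ that avoid $\rho$ and never return to $y$. In particular, $f(y,y)=1$. Splitting paths at their last visit to $y$ gives
$$\Gamma(y,z)=\Gamma(y,y)f(y,z),\qquad\nu(z)\ge\nu(y)f(y,z).$$
Since $\Gamma(y,y)\le\ell$ and $\Gamma(\rho,\cdot)=0$, we obtain $\nu(y)\Gamma(y,z)\le\ell\nu(z)$ for all $y,z$.

Let $\beta$ be the least number with $\mu\le\beta\nu$. It is finite because $\mu$ charges only tasks reachable from $\rho$. From $\mu=\mu K$ and (4),
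$$\mu(z)\le\nu(z)+(1-\lambda)\beta M\ell\,\nu(z)=(1+\beta/2)\,\nu(z).$$
Hence $\beta\le2$, and $K(\tau,\cdot)\ge\mu/4$. Multiplying by $P'^D$ preserves this inequality, and $\mu/4\ge d/8$. □

The third lemma is a version of the lemma of Pliss (1972).

**Lemma 3.** *Let $S_0=0$, let $S_{t+1}-S_t\le1$ for $t<n$, and let $b>0$. Call $t<n$ **winning** if $S_u\ge S_t$ for all $u\in[t,n]$ and $S_n\ge S_t+b$. There are at least $S_n-b$ winning times.*

*Proof.* Assume $S_n>b$. For $y\in[0,S_n-b]$, the last time $t$ with $S_t\le y$ is winning. It satisfies $y\in[S_t,S_t+1)$. Thus one unit interval per winning time covers $[0,S_n-b]$. □

PROOF OF THEOREM 1(a):

Take $\mathcal R$ and $\ell$ from Lemma 1, and fix an integer $n\in[B\ell,2B\ell]$. We show that $G_n\le7\epsilon n$.

**Step 1: a target for each root.** For a root $\rho$, let $E^\rho$ be the environment in which every other root moves to $\rho$ with probability one. Define $Q$ arbitrarily on transitions that were impossible before. In $E^\rho$, the mean hitting time of $\rho$ is at most $\ell$ from every task. The two environments can be coupled until the first visit to $\mathcal R\setminus\{\rho\}$.

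Let $W^\rho$ be the value of $W_n(\rho)$ in $E^\rho$. Let it be attained by $x^\rho$ and a deterministic meta-policy $\pi^\rho$. Set $g_\rho=W^\rho/n-2\epsilon$. The coupling and property 2 give
$$W_n(\rho)\le W^\rho+\epsilon n=ng_\rho+3\epsilon n.\tag{5}$$

**Step 2: attempts.** Suppose that $g_\rho\ge0$. Consider a reference run of $\pi^\rho$ in $E^\rho$ from $(\rho,x^\rho)$, and an independent uniform time $U\in\{0,\dots,n-1\}$. A **$\rho$-attempt** has three stages.

1. Play a fixed action for $w$ steps, where $\Pr(w=j)=(1-\lambda)\lambda^j$ and $\lambda$ is as in Lemma 2.
2. Draw $z$ uniformly from $\mathcal T$. Draw $(\tilde h,\tilde x)$ from the reference law of $(h_U,x_U)$ given $\tau_U=z$, or arbitrarily if that event is impossible. Steer towards $\tilde x$ for $D$ steps.
3. Continue $\pi^\rho$ from the invented history $\tilde h$, appending the real actions and observations. Act arbitrarily beyond its horizon. Track the sum of $r_t-g_\rho$ over this stage. The attempt **succeeds** when the sum reaches $\epsilon n$, and **fails** if it becomes negative first.

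We claim that, in $E^\rho$, an attempt started in any state succeeds with probability at least $q$. For this comparison only, steering that crosses a newly added task transition is declared to reach its target. This convention does not affect the coupling with the real environment.

The law of $\tau_U$ is the distribution $d$ of Lemma 2. Fix $(h,\tau,x)$. By that lemma and Assumption 2, stage 3 starts with invented history $h$ and actual state $(\tau,x)$ with probability at least
$$\frac1M\Pr(h_U=h,x_U=x\mid\tau_U=\tau)\cdot\frac{d(\tau)}8\cdot\kappa=\frac\kappa{8M}\Pr(h_U=h,\tau_U=\tau,x_U=x).$$
From such a start, stage 3 has the law of the reference continuation.

Apply Lemma 3 to the reference sums $S_t=\sum_{u<t}(r_u-g_\rho)$, with $b=\epsilon n$. Since $\mathbb ES_n=2\epsilon n$, the time $U$ is winning with probability at least $\epsilon$. A winning continuation succeeds, which proves the claim.

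**Step 3: the meta-policy.** List the roots with $g_\rho\ge0$ in decreasing order of $g_\rho$. Repeat attempts for the current root. After $N$ consecutive failures, discard it and move to the next root. Act arbitrarily if the list is exhausted, and stop at time $n$.

Let $Y$ be the number of successes and $A$ the number of attempts begun. Each success collects reward at least $\epsilon n$, so $Y\le1/\epsilon$. Divide the attempts into **series**, each ended by a success, a discard or time $n$. There are at most $Y+M$ series, so
$$A\le N(Y+M).\tag{6}$$

**Step 4: the correct root is rarely discarded.** Start the real environment in any state. Let $\rho^*$ be the first root that the task chain visits, possibly after time $n$. Let $\mathcal B$ be the event that, by time $n$, another root is visited or $\rho^*$ is discarded.

By property 2, another root is visited with probability at most $\epsilon$. Now fix a listed root $\rho$, and run the same meta-policy in $E^\rho$. At most $1/\epsilon+1\le2/\epsilon$ series use $\rho$. Each ends in a discard with conditional probability at most $(1-q)^N\le\epsilon^2/(2M)$.

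By the coupling, the real probability that $\rho$ is discarded and no other root is visited by time $n$ is at most $\epsilon/M$. Summing over $\rho$ gives $\Pr(\mathcal B)\le2\epsilon$.

**Step 5: successes pay for failures.** Let $w_i$ be the wait drawn in attempt $i$. On every trajectory,
$$\sum_{t<n}r_t\ \ge\ ng_{\rho^*}-n\mathbf 1_{\mathcal B}+\epsilon nY-\sum_{i\le A}(w_i+D+1).\tag{7}$$
If $\mathcal B$ occurs or $g_{\rho^*}<0$, this follows from $\sum_tr_t\ge\epsilon nY$. Otherwise, every step belongs to an attempt whose target is at least $g_{\rho^*}$. Relative to its target, attempt $i$ loses at most $w_i+D$ in stages 1 and 2. In stage 3 it loses at most $1$, and it gains at least $\epsilon n$ if it succeeds.

The event $\{A\ge i\}$ is determined before $w_i$ is drawn, and $\mathbb Ew_i+D+1\le3M\ell$. By (6) and $\epsilon n\ge3M^2N\ell$, the last sum in (7) has mean at most
$$3M\ell N(\mathbb EY+M)\le\epsilon n(\mathbb EY+1).$$
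The meta-policy therefore earns at least $n\,\mathbb Eg_{\rho^*}-3\epsilon n$ in expectation.

On the other hand, (1), property 1 and (5) give
$$W_n(\tau_0)\le\ell+\mathbb EW_n(\rho^*)\le n\,\mathbb Eg_{\rho^*}+4\epsilon n.$$
Hence $G_n\le7\epsilon n$.

Every integer $k\ge B\ell$ is a sum of integers in $[B\ell,2B\ell]$, so (2) gives $G_k\le7\epsilon k$. Finally,
$$B\ell\le(D+1)(3B)^M\epsilon^{-(M-1)},\qquad 3B\le\frac{144M^3}{\kappa\epsilon^2}\ln\frac{2M}{\epsilon^2}.$$
This proves (a).

For the last statement of the theorem, take $\epsilon$ to be a sufficiently large constant multiple of $((\ln k)^M/k)^{1/(3M-1)}$, rounded so that $1/\epsilon$ is an integer. Use $M/(3M-1)\le1/2$, and use $G_k\le k$ for small $k$. □

## A.4 PROOF OF THEOREM 1(b)

Step 1 adapts the local repetition lemma of Feige et al. (2014). Put
$$R=\epsilon^{-6}\lceil M^2/\kappa\rceil,\qquad H=\epsilon^{-5},\qquad n=DR^H.$$
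It suffices to prove $G_n\le7\epsilon n$. Indeed, (2) then gives $G_k\le7\epsilon k+n\le8\epsilon k$ for $k\ge n/\epsilon$.

For each $\tau$, let $x^\tau$ and a deterministic $\pi^\tau$ attain $W_n(\tau)$. The **reference run** plays $\pi^{\tau_0}$ from $(\tau_0,x^{\tau_0})$. It shares the task path of the real run and is otherwise independent of it.

**Step 1: choose a scale.** Draw $j$ uniformly from $\{1,\dots,H\}$. Divide time into **segments** of length $DR^j$, and divide each segment into $R$ equal **slots**. Within a segment, let $z_i$ be the reference run's average reward in slot $i$, and let $\bar z$ be the mean of the $z_i$.

For a fixed reward sequence, the averages over the nested blocks containing a uniform time form a martingale in $[0,1]$. Its expected squared increments sum to at most $1$. Averaging over $j$, the segment and the slot therefore gives
$$\mathbb E(z_i-\bar z)^2\le1/H.\tag{8}$$

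**Step 2: most slots are good.** Let $Z_i$ be the smallest of the means of $z_i,\dots,z_{i'}$, over slots $i'\ge i$ in the segment. Scanning from left to right, we can cover the slots with $Z_i<\bar z-\epsilon$ by disjoint intervals whose means are below $\bar z-\epsilon$. By Jensen's inequality, there are at most $\epsilon^{-2}\sum_i(z_i-\bar z)^2$ such slots.

Let $t_i$ be the starting time of slot $i$, and define
$$q_i(g)=\Pr\big(Z_i\ge g\mid j,\tau_0,(\tau_t)_{t\ge t_i}\big).$$
As for any tail function, $\Pr(q_i(Z_i)\le\epsilon^3)\le\epsilon^3$.

Call slot $i$ **good** if $Z_i\ge\bar z-\epsilon$ and $q_i(Z_i)>\epsilon^3$. By (8), an average segment has at most $2\epsilon^3R$ other slots in expectation. At a good slot, $q_i(g)>\epsilon^3$ for all $g\le\bar z-\epsilon$.

**Step 3: the meta-policy.** In each segment, use the targets $g=1-\epsilon,1-2\epsilon,\dots,0$ in order. Move to the next target after $\epsilon^2R$ failed attempts.

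An attempt uses one slot, say $i-1$, for preparation.

1. It guesses the pair $(\tau_0,\tau_{t_i})$ uniformly.
2. It draws $(\tilde h,\tilde x)$ from the reference law of $(h_{t_i},x_{t_i})$ given that pair, or arbitrarily if the pair is impossible.
3. It steers towards $\tilde x$ in the last $D$ steps of the slot.

From slot $i$ onwards, it continues the guessed reference meta-policy from $\tilde h$. It fails at the end of a slot if its average reward since $t_i$ is below $g$.

Given $(\tau_0,\tau_{t_i})$, the reference pair $(h_{t_i},x_{t_i})$ is independent of the later tasks. Now condition on $j$, the whole task path, the reference run and the real past. The attempt then survives to the end of the segment with probability at least $\kappa q_i(g)/M^2$.

**Step 4: the loss.** Let $g^*$ be the largest target not exceeding $\bar z-\epsilon$, or $0$ if there is none. Then $g^*\ge\bar z-2\epsilon$. The target $0$ is never left.

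Suppose that $g^*>0$. Given $j$, the task path and the reference run, both $g^*$ and the good slots are fixed. An attempt with target $g^*$ whose play starts at a good slot survives with probability at least $\kappa\epsilon^3/M^2$. The expected number of such attempts is thus at most $M^2/(\kappa\epsilon^3)\le\epsilon^3R$.

Different attempts start at different slots. By Markov's inequality, the probability of leaving $g^*$ in an average segment is at most
$$\frac{\epsilon^3R+2\epsilon^3R}{\epsilon^2R}=3\epsilon.$$

A segment contains at most $\epsilon R$ attempts. Relative to its target, each loses at most the length of two slots, namely its preparation slot and its last slot. Unless $g^*$ is left, the segment's average reward is therefore at least $g^*-2\epsilon\ge\bar z-4\epsilon$. Taking expectations gives $G_n\le7\epsilon n$. □

## A.5 PROOF OF THEOREM 3

The agent relies on a sensor to notice when the task improves. Sensors can have defects that appear on different time scales. We arrange that, at every sensor age, some defect is already costly but not yet detectable.

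Put
$$R=\lceil k^{1/(3M-1)}\rceil,\qquad\Lambda=\lceil2\ln k\rceil,\qquad L_j=3R^{3j}\quad(0\le j<M),\qquad\zeta=\frac1{R\Lambda}.$$
For large $k$, we have $R,\Lambda\ge2$ and $4L_{M-1}\le k\le R^2L_{M-1}$.

**Tasks.** Let $\mathcal T=\{0,\dots,M-1\}$. There are $M$ independent streams of i.i.d. symbols. At each step, stream $j$ emits $\uparrow$ or $\downarrow$ with probability $1/L_j$ each, and a blank otherwise.

For $j\ge1$, the symbol $\uparrow$ acts by $v\mapsto\max\{v,j\}$. The symbol $\downarrow$ sends $j$ to $j-1$ and fixes all other values. Blanks and stream $0$ act trivially. For a symbol vector $e$, let $F_e$ be the composition of these maps in a fixed order. Set $\tau_{t+1}=F_{e_t}(\tau_t)$.

Each $F_e$ is nondecreasing. A value that is at least $j$ stays at least $j$ until stream $j$ emits $\downarrow$.

**Sensors.** There are $2M$ types:

- one **perfect** type;
- a **fine** type $(j,\zeta)$ for each $0\le j<M$;
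- a **coarse** type $(j,1/\Lambda)$ for each $1\le j<M$.

Type $(j,\delta)$ independently replaces each $\uparrow$ of stream $j$ by a blank with probability $\delta$. All other symbols are reported correctly. The report $\tilde e_t$ satisfies $F_{\tilde e_t}\le F_{e_t}$.

**Actions and rewards.** Let $x_t=(i_t,y_t)$, where $i_t$ is a sensor type and $y_t\in\mathcal T$. The action *keep* retains the sensor and sets
$$y_{t+1}=F_{\tilde e_t}(\min\{y_t,\tau_t\}),$$
so that $y_{t+1}\le\tau_{t+1}$. The action *replace* draws $x_{t+1}$ uniformly and independently. Under either action, the agent observes $\tilde e_t$ and
$$r_t=\tfrac12\mathbf 1\{\min\{y_t,\tau_t\}\ge1\}+\tfrac12\mathbf 1\{\text{stream 0 is reported as }\uparrow\}.$$
Assumptions 1 and 2 hold with $D=1$ and $\kappa=1/(2M^2)$.

Put $b_t=\frac12\mathbf 1\{\tau_t\ge1\}+\frac16$. For every meta-policy,
$$\mathbb E[b_t-r_t]=\tfrac12\Pr(\tau_t\ge1,\ y_t=0)+\tfrac\zeta6\Pr\big(i_t=(0,\zeta)\big).\tag{9}$$
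Keeping a perfect sensor from $y_0=\tau_0$ makes this zero. Hence $W_k(\tau_0)=\sum_{t<k}\mathbb Eb_t$.

Fix any $\tau_0$, draw $x_0$ uniformly, and fix a meta-policy. By conditioning on its random seed, we may assume it is deterministic. We show that (9) is at least $c'_M\zeta$ for every $t$ with $2L_{M-1}\le t<k$.

**Step 1: quiet times are common.** Call $t$ **quiet** if $\tau_t=0$ and, for every $j\ge1$, stream $j$ has no $\downarrow$ during $[t-L_j,t)$.

Consider the following event. For each $j\ge1$, stream $j$ has exactly one nonblank symbol during $[t-2L_j,t)$, and it is a $\downarrow$ in the first half. Since $2L_{j-1}\le L_j$, these symbols occur in the order $j=M-1,\dots,1$. After the one in stream $j$, the task stays below $j$ up to time $t$. Thus $t$ is quiet.

Each stream meets its requirement with probability $(1-2/L_j)^{2L_j-1}\ge3^{-6}$. Therefore
$$\Pr(t\text{ is quiet})\ge3^{-6M}.\tag{10}$$

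**Step 2: condition on the sensor's age.** Fix $u\in\{0,\dots,t\}$ and put $s=t-u$. Let $A_u$ be the event that all of the following hold.

- The sensor in use at time $t$ was installed at time $s$.
- The value $\bar y=F_{\tilde e_{t-1}}\circ\dots\circ F_{\tilde e_s}(\tau_s)$ is $0$.
- For every $j\ge1$, stream $j$ has no $\downarrow$ during $[t-L_j,t)$.

For a sensor installed at time $s$, monotonicity gives $\min\{y_t,\tau_t\}\le\bar y\le\tau_t$. Thus, if $t$ is quiet, one of the disjoint events $A_u$ occurs. Write $\alpha_{u,i}=\Pr(A_u,\ i_t=i)$.

Let $\mathcal G$ contain everything up to time $s$ except the newly drawn type. Given $\mathcal G$ and an installation at $s$, that type is uniform. Let $\mathbb P_i$ be the law of $u$ consecutive reports from type $i$.

While the sensor is kept, the values of $y$, the rewards and the actions are functions of $\mathcal G$ and the reports. Also, every $\downarrow$ is reported. Hence there is a $\mathcal G$-measurable set $\mathfrak A$ of report sequences, the same for all types, such that
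$$\alpha_{u,i}=\frac1{2M}\,\mathbb E\big[\mathbf 1\{\text{installation at }s\}\,\mathbb P_i(\mathfrak A)\big].\tag{11}$$

**Step 3: costly types.** Call $(j,\delta)$ **costly at age $u$** if $j=0$ or $\delta\min\{u/L_j,1\}\ge\zeta$.

Let $j\ge1$. On $A_u$, the last $v=\min\{u,L_j\}$ reports of stream $j$ are blank. Indeed, none is $\downarrow$, and a reported $\uparrow$ would force $\bar y\ge j$.

Given $\mathcal G$, the type $(j,\delta)$ and the reports, each of these blanks independently conceals an $\uparrow$ with probability at least $\delta/L_j$. If one does, then $\tau_t\ge j$ and $y_t=0$. For a costly type, this has probability at least $1-e^{-\delta v/L_j}\ge\zeta/2$. By (9),
$$\mathbb E[b_t-r_t]\ge\frac\zeta6\,\Sigma,\qquad\text{where}\quad\Sigma=\sum_u\ \sum_{i\text{ costly at }u}\alpha_{u,i}.\tag{12}$$

**Step 4: concealed types.** Call $(j,\delta)$ **concealed at age $u$** if $\delta^2u/L_j\le\Lambda^{-2}$. The perfect type always counts as concealed. We claim that there is an absolute constant $C$ such that any two concealed types satisfy, for every set $\mathfrak A$,
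$$\mathbb P_i(\mathfrak A)\le C\big(\mathbb P_{i'}(\mathfrak A)+e^{-\Lambda}\big).\tag{13}$$

Let $\mathbb P_\circ$ be the law for the perfect type. For $i=(j,\delta)$, the likelihood ratio $Z=d\mathbb P_i/d\mathbb P_\circ$ is a product of $u$ independent factors $1+\xi$. Here, $\xi$ equals $-\delta$ on $\uparrow$, $0$ on $\downarrow$, and $\delta/(L_j-2)$ on a blank. Thus
$$\mathbb E_\circ\xi=0,\qquad|\xi|\le1/\Lambda,\qquad\mathbb E_\circ\xi^2\le2\delta^2/L_j.$$
For $|a|\le\Lambda$, Taylor's theorem gives $(1+\xi)^a\le1+a\xi+e^4\Lambda^2\xi^2$. For a concealed type, it follows that $\mathbb E_\circ Z^a\le C_0:=\exp(2e^4)$.

Hölder's inequality, with the moments $a=\Lambda$ and $a=1-\Lambda$, yields
$$\mathbb P_i(\mathfrak A)\le C_0\,\mathbb P_\circ(\mathfrak A)^{1-1/\Lambda},\qquad\mathbb P_\circ(\mathfrak A)\le C_0\,\mathbb P_i(\mathfrak A)^{1-1/\Lambda}.$$
For $z\in[0,1]$, we have $z^{1-1/\Lambda}\le e(z+e^{-\Lambda})$. Comparing both types with the perfect one proves (13).

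**Step 5: every age has a type that is both costly and concealed.** The definitions give the following ranges.

| Type | Costly | Concealed |
|---|---|---|
| fine, $j=0$ | always | $u\le R^2L_0$ |
| coarse, $j\ge1$ | $u\ge L_j/R=R^2L_{j-1}$ | $u\le L_j$ |
| fine, $j\ge1$ | $u\ge L_j$ | $u\le R^2L_j$ |

At every age, each type is costly or concealed. The ranges on which a type is both cover $[0,R^2L_{M-1}]$, which contains $[0,k]$.

For each $u$, choose a type that is both. Compare every concealed type with it, using (11) and (13). Summing over types and ages, and using (10), gives
$$3^{-6M}\le\sum_{u,i}\alpha_{u,i}\le(1+2MC)\,\Sigma+2MCke^{-\Lambda}.$$
Since $ke^{-\Lambda}\le1/k$, for large $k$ the sum $\Sigma$ is at least a positive constant depending only on $M$.

Sum (12) over the at least $k/2$ times $t\in[2L_{M-1},k)$. The terms (9) at earlier times are nonnegative. For every meta-policy and every $\tau_0$, we obtain
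$$W_k(\tau_0)-\mathbb E_{x_0}V_k^\pi(\tau_0,x_0)\ge c_M\,k^{1-1/(3M-1)}/\ln k.\tag{14}$$
This proves the first statement.

**Observed factors.** Identify the sensor types with $\mathbb Z_{2M}$. Add to the task a component $\omega_t$ that is i.i.d. uniform on $\mathbb Z_{2M}$, which gives $2M^2$ tasks. Store $x_t=(i_t+\omega_t,y_t)$ and show it to the agent. The kernel $Q$ can recover $i_t$ from $x_t$ and the task, so both assumptions still hold.

The values $i_t+\omega_t$ are fresh uniform variables and serve only as random seeds. Step 2 already allows the agent to know $y_t$. Hence (14) holds after averaging over $\omega_0$. □

## A.6 PROOFS OF PROPOSITION 1 AND THEOREM 4

Both proofs use an environment whose hidden state is irrelevant. A *safe* action pays $1/2$, and a *risky* action pays $1/2-\Delta$.

The meta-model predicts these rewards correctly. However, it assigns probability $\eta'$ to a special observation after the risky action, and it predicts reward $1$ forever after that observation. The observation never occurs in reality, so $\epsilon_m=\eta'$.

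PROOF OF PROPOSITION 1:

Take $\Delta=1/2$ and $\eta'=\eta$. The model is a two-state MDP. As $\gamma\to1$, the normalized model value of always taking the risky action tends to $1$, while that of always taking the safe action is $1/2$. For $\gamma$ close to $1$, the risky action is therefore strictly optimal until the special observation. Its real return is $0$, whereas $(1-\gamma)J^*=1/2$. □

PROOF OF THEOREM 4:

The upper bound follows from Theorems 1 and 2 and from $\mathcal L\le1$. For the lower bound, it suffices to treat the two terms separately.

**The first term.** Let $k'$ be the smallest multiple of $k$ above a sufficiently large constant depending on $M$. Use the environment of Appendix A.5 for the horizon $k'$, with uniform $x_0$ and an exact meta-model. Change the reward to
$$r'_t=(1-1/k')\,r_t+\mathbf 1\{a_t=\textit{replace}\}/k'.$$
The action $a_t$ does not affect $r_t$. Every optimal $k$-step plan therefore replaces the sensor in its last step. At each multiple of $k'$, the factor $x$ is thus uniform and independent of the past and of the task.

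Put $\phi=c_Mk'^{-1/(3M-1)}/\ln k'$. By (14), applied conditionally on the past, $\pi_k$ earns at most
$$(1-1/k')\Big(\sum_t\mathbb Eb_t-k'\phi\Big)+1$$
in each block of length $k'$, where the sum runs over the block.

A competitor can repeat the minimizer defining $G_n$ for the original rewards. It earns at least $(1-1/k')(\sum_t\mathbb Eb_t-G_n)$ in each block of length $n$. By Theorem 1, $G_n/n\to0$.

Apply (3) to both comparisons. Let $\gamma\to1$ and then $n\to\infty$. This gives
$$\mathcal L(k,\eta)\ge(1-1/k')\phi-1/k'\ge\phi/2.$$
Since $k'/k$ is bounded in terms of $M$, the first term follows. For $k=1$, this constant bound also covers the second term.

**The second term.** Let $k\ge2$ and $\eta>0$. Use the safe and risky actions with $\eta'=\min\{\eta,1/k\}$ and $\Delta=\eta'k/16$.

Let $m-Z_m$ be the optimal model value with $m$ steps remaining, before the special observation. Then $Z_0=0$ and
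$$Z_{m+1}=\tfrac12+\min\{Z_m,\ (1-\eta')Z_m+\Delta\}.$$
For $m\le k$, it follows that
$$Z_m\ge\frac{1-(1-\eta')^m}{2\eta'}\ge\frac m4.$$

With $m+1$ steps remaining, the risky action is strictly preferred if $\eta'Z_m>\Delta$. This holds whenever $m>k/4$, and so for at least half of the steps in each block. Hence
$$\mathcal L(k,\eta)\ge\Delta/2=\min\{1,k\eta\}/32.$$

Finally, $k^{-1/(3M-1)}$ decreases in $k$ and $k\eta$ increases. They meet at $k=\eta^{-1+1/(3M)}$, where both equal $\eta^{1/(3M)}$. □
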